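\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\rulebox}[1]{\begin{center}\fbox{\parbox{0.93\textwidth}{\it #1}}\end{center}}

\begin{document}

\title{\bf Trimmed Sequential Probability Ratio Tests of Multiple Hypotheses in Multiparameter Unimodal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's consecutive sequential probability ratio tests control the risk for any number of hypotheses on one parameter, assuming only that the likelihood is unimodal. We prove that, for independent observations, unimodality suffices in any number $d$ of parameters, and that it yields efficiency as well as validity. We delete the $d$ largest and the $d$ smallest terms of the log-likelihood ratio. The supremum of what remains, over any convex set of parameters, obeys the tail bound of a single ratio up to a polynomial factor. This gives an explicit sequential test whose expected sample number has a finite-sample bound with Wald's leading term. The model enters the bound only through $d$ and a R\'enyi divergence. For hypotheses built from convex sets, the test is asymptotically optimal at every parameter value. When all joint likelihoods are unimodal, a grouped version is, at every risk level, within a factor of order $d$ of the optimal test for the hardest pair of simple hypotheses, apart from two logarithmic terms. All three terms are necessary. No smoothness, compactness, moment or entropy condition is used.
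\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ observations with density $f(x;\theta)$, where $\theta$ lies in a convex set $\Theta\subseteq\R^d$. After a data-dependent number $N$ of observations, one of the hypotheses $\HH_0,\ldots,\HH_{m-1}$ is to be accepted. For each $j$ we are given the nonempty set $W_j\subseteq\Theta$ of parameter values at which accepting $\HH_j$ is a wrong decision. For a prescribed $\delta\in(0,1)$ we require
\begin{equation}\label{req}
\Pr\{\text{some $\HH_j$ with $\theta\in W_j$ is accepted}\mid\theta\}\le\delta\qquad\text{for all }\theta\in\Theta .
\end{equation}
In the leading case the hypotheses are $\HH_j:\psi_j<\psi(\theta)\le\psi_{j+1}$ for a real parameter of interest $\psi$, and each cut point $\psi_j$ has an indifference zone $(\psi_j',\psi_j'')$. Then, with $\psi_0'=-\infty$ and $\psi_m''=\infty$,
\begin{equation}\label{ordered}
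W_j=\{\theta:\psi(\theta)\le\psi_j'\}\cup\{\theta:\psi(\theta)\ge\psi_{j+1}''\}.
\end{equation}

For two simple hypotheses, Wald's sequential probability ratio test is optimal \cite{Wald,WW}. Tests of several hypotheses were developed in \cite{SW,Armitage,Lorden,BV}. Chen \cite{Chen} found that when $d=1$, a unimodal likelihood is enough for explicit risk bounds that do not grow with $m$. His argument uses the order of the real line, so each of his two-parameter examples needs one parameter to be known. He gives no bound on the sample number.

For $d>1$ there are three main approaches, and each gives something up. (i) Bayes and generalized likelihood ratio tests are asymptotically efficient \cite{Schwarz,KS,LZ,CL}, but their theory needs exponential families or other regularity conditions. Finite-sample bounds on the likelihood ratio statistic likewise need regularity \cite{Spokoiny} or a special model \cite{CPZ}. Under unimodality alone the statistic can be infinite. (ii) Universal inference \cite{WRB} is always valid, but its efficiency depends on an estimator supplied by the user. The methods of \cite{Birge,BBS} have finite-sample guarantees, but they need a metric or Vapnik--Chervonenkis dimension and lose constant factors in the exponent. (iii) Ram and Ramdas \cite{RR} and Degenne and Serr\'e \cite{DS} have identified the optimal first-order rate for arbitrary composite hypotheses, and \cite{DS} attains it throughout any dominated model. That rate is a limit over blocks of growing length, and it can be smaller than the rate for the hardest pair of distributions. The optimality statement is asymptotic, with the model held fixed.

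We show that Chen's assumption by itself gives validity, the sharp constant and a finite-sample bound, in every dimension. The key fact is Theorem \ref{compare}, which reduces a convex set of parameters to a single point at no cost in the exponent. We call the resulting procedures \emph{Trimmed Sequential Probability Ratio Tests} (TSPRTs).

Several ingredients come from earlier work. Stopping when a confidence sequence settles the question is the principle used in \cite{Chen}. Extreme likelihood terms have been censored or dropped for robustness \cite{Huber,HL} and to handle unbounded likelihoods \cite{Smith}. The fact that $d$ constraints determine the solution of a convex program is a standard consequence of Helly's theorem \cite{Amenta}. Conditioning on those few observations is the method of sample compression \cite{LW} and scenario optimization \cite{CC}. Our contribution is the comparison theorem for trimmed ratios and the testing theory that follows from it.

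Section \ref{secTrim} presents the comparison theorem. Section \ref{secTest} defines the tests, bounds their sample numbers and proves optimality. Section \ref{secEx} gives examples, and Section \ref{secCon} concludes. The proofs are collected in the appendices.

We use the following notation. We write $L=\ln(1/\delta)$, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The letter $C$ denotes absolute constants, which may differ from line to line. A function $g$ on a convex set is \emph{unimodal} if every set $\{g\ge c\}$ is convex. We work under one of two assumptions.
\begin{description}
\item[(A)] For every $x$, the function $\theta\mapsto f(x;\theta)\in[0,\infty]$ is unimodal.
\item[(B)] The density $f$ is finite, and $\theta\mapsto\prod_{i=1}^nf(x_i;\theta)$ is unimodal for all $n$ and $x_1,\ldots,x_n$.
\end{description}
Assumption (B) is the $d$-dimensional form of the assumption in \cite{Chen}. Assumption (A) is weaker and allows the joint likelihood to have many modes. For $0<\lambda<1$ put
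\[
D_\lambda(\theta,\eta)=-\frac1\lambda\ln\int f(x;\theta)^{1-\lambda}f(x;\eta)^{\lambda}\,d\mu(x),
\]
where $\mu$ is the dominating measure. This is the R\'enyi divergence of order $1-\lambda$. As $\lambda\downarrow0$ it increases to the Kullback--Leibler divergence $\mathrm{KL}(\theta,\eta)$; see \cite{EH}.

We take $\mu$ to be $\sigma$-finite on a countably generated $\sigma$-field, so that $L^1(\mu)$ is separable. The sets $W_j$ generate a finite partition of $\Theta$. We fix a countable set $\Theta^\circ\subseteq\Theta$ whose intersection with each cell is dense in that cell for the $L^1$ distance between densities. Its only role is to make our suprema measurable without a continuity assumption.

\section{Comparison of Trimmed Probability Ratios}\label{secTrim}

For $n>2d$ and a vector $a$ with ordered entries $a_{(1)}\le\cdots\le a_{(n)}$, define the trimmed sum
\[
T(a)=a_{(d+1)}+\cdots+a_{(n-d)}.
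\]
The trimmed log-probability ratio of $\theta$ to $\eta$ is
\[
T_n(\theta,\eta)=T\left(\ln\frac{f(X_1;\theta)}{f(X_1;\eta)},\ldots,\ln\frac{f(X_n;\theta)}{f(X_n;\eta)}\right)=-T_n(\eta,\theta).
\]
An undefined ratio is read as $1$ and an undefined sum as $0$. With probability one, neither occurs when $\theta$ or $\eta$ is the true value.

\begin{theorem}\label{compare}
Let $n>2d$, and let $g_1,\ldots,g_n$ be independent random unimodal functions on a convex set $K\subseteq\R^d$, with $\E[e^{g_i(\eta)}]\le1$ for all $i$ and $\eta\in K$. Let $x\in\R$ and $u\ge0$. Suppose that
\begin{equation}\label{point}
\Pr\Big\{\sum_{i\in I}g_i(\eta)\ge x\Big\}\le e^{-u}
\end{equation}
for every $\eta\in K$ and every set $I$ of $n-2d$ indices. Then, for every countable $F\subseteq K$,
\[
\Pr\big\{T(g_1(\eta),\ldots,g_n(\eta))\ge x+d\ \text{ for some }\eta\in F\big\}\le\left(\frac{4(n+u+x^-)}{d}\right)^{4d}e^{-u}.
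\]
\end{theorem}

The proof is in Appendix \ref{appCompare}. It does not use a uniform law of large numbers. None is available, because convex sets in the plane already have infinite Vapnik--Chervonenkis dimension.

A first consequence is that two convex hypotheses are essentially no harder to separate than their hardest pair of points.

\begin{theorem}\label{pair}
Assume (A). Let $K_0,K_1\subseteq\Theta$ be convex, with countable $L^1$-dense subsets $F_0,F_1$. Let $n>2d$ and $\alpha,\beta\in(0,1)$. Suppose that for each $\eta\in K_0$ and $\theta\in K_1$, some test of $\eta$ versus $\theta$ based on $n-2d$ observations has error probabilities at most $\alpha$ under $\eta$ and $\beta$ under $\theta$. Reject $K_0$ if and only if some $\theta\in F_1$ satisfies $T_n(\theta,\eta)\ge\ln(\beta/\alpha)$ for all $\eta\in F_0$. This test has error probabilities at most $\kappa\alpha$ on $K_0$ and $\kappa\beta$ on $K_1$, where
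\[
\kappa=\left(\frac{9}{d}\Big(n+\ln\frac1{\alpha\beta}\Big)\right)^{4d}.
\]
\end{theorem}

Appendix \ref{appPair} contains the proof. In particular, the minimax error exponent equals the infimum of the Chernoff information over pairs. Reductions to a hardest pair are known for convex sets of distributions, and for Gaussian and Poisson observations \cite{GJN}. Theorem \ref{pair} needs convexity only in the parameter of a unimodal model.

\section{Trimmed Sequential Probability Ratio Tests}\label{secTest}

\subsection{Confidence Sequences}

For $n>2d$ and $u\ge0$, define
\[
\Lambda_n(\eta)=\sup_{\theta\in\Theta^\circ}T_n(\theta,\eta),\qquad b(n,u)=u+4d\ln\frac{60(n+u)}{d},
\]
\[
\mathscr C_n=\{\eta\in\Theta:\Lambda_n(\eta)\le b(n,L+2\ln n)\}.
\]

\begin{theorem}\label{cs}
Under (A), the following hold for every $\eta\in\Theta$.

(I) $\Pr\{\Lambda_n(\eta)>b(n,u)\mid\eta\}\le e^{-u}$ for all $n>2d$ and $u\ge0$.

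(II) $\Pr\{\eta\in\mathscr C_n\text{ for all }n>2d\mid\eta\}\ge1-\delta$.
\end{theorem}

This is proved in Appendix \ref{appCS}. Statement (I) is a finite-sample substitute for Wilks' theorem. The leading coefficient of $u$ in $b(n,u)$ is exactly one, and this is what makes the tests below efficient.

\subsection{TSPRTs on Multiple Composite Hypotheses}

The TSPRT has the following stopping and decision rules.

\rulebox{Stop at the first $n>2d$ such that $\mathscr C_n\cap W_j\cap\Theta^\circ=\emptyset$ for some $j$. Accept $\HH_j$ for the smallest such $j$.}

The test involves no prior, no preliminary estimator and no tuning parameter. For its analysis, let $0<\lambda<1$ and $0<D<\infty$. Say that $\theta$ is \emph{$(k,\lambda,D)$-separated} if, for some $j$, the set $W_j$ is covered by $k$ convex subsets of $\Theta$ on which $D_\lambda(\theta,\cdot)\ge D$. Put
\[
\Gamma=d\ln\Big(2+\frac{\lambda L}{d}\Big)+\ln k .
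\]

\begin{theorem}\label{main}
Under (A), the TSPRT has the following properties.

(I) It satisfies the risk requirement (\ref{req}), whatever the sets $W_j$.

(II) At every $(k,\lambda,D)$-separated $\theta\in\Theta$,
\begin{equation}\label{asn}
\E[N\mid\theta]\le\frac LD+\frac{C}{\lambda D}\left[\Gamma+d\ln\Big(1+\frac1{\lambda D}\Big)\right]+2d+2 .
\end{equation}
\end{theorem}

Appendix \ref{appMain} gives the proof, together with a version of (\ref{asn}) with numerical constants. The bound applies inside the indifference zone too. Since the test does not depend on $(k,\lambda,D)$, these may be optimized separately at each $\theta$.

The number $m$ of hypotheses does not appear. For the ordered hypotheses (\ref{ordered}) we can take $k=2$ whenever the sets $\{\psi\le c\}$ and $\{\psi\ge c\}$ are convex. For hypotheses of arbitrary shape, suppose that $\|\eta-\theta\|\ge\Delta$ on $W_j$ in some norm, and let $0<\gamma<1$. A $\gamma$-net of the dual unit sphere gives at most $(3/\gamma)^d$ half-spaces that cover $W_j$ and lie at distance $(1-\gamma)\Delta$ from $\theta$. For this cover $\ln k\le d\ln(3/\gamma)$.

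\subsection{Grouped TSPRTs}

Under (B), a group of observations is itself an observation satisfying (A). This allows us to remove the last logarithm in (\ref{asn}), which matters when the hypotheses are close together. The \emph{grouped TSPRT} is defined as follows.

\rulebox{For each $q=0,1,2,\ldots$, divide the same data stream into consecutive groups of $2^q$ observations, and run the TSPRT on these groups with risk $\delta/((q+1)(q+2))$. Stop as soon as one of these tests stops, and adopt its decision. In case of a tie, use the smallest $q$.}

\begin{theorem}\label{grouped}
Under (B), the grouped TSPRT satisfies (\ref{req}). At every $(k,\lambda,D)$-separated $\theta\in\Theta$,
\begin{equation}\label{asng}
\E[N\mid\theta]\le\frac LD+\frac{C\,\Gamma}{\lambda D}+\frac CD\ln\ln\Big(3+\frac1{\lambda D}\Big)+2d+2 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{appGrouped}. For fixed $\lambda$, the dimension adds to $L$ a term of order $d$ at a fixed risk, and of order $d\ln L$ as $\delta\to0$.

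\subsection{Optimality Properties}

We use two benchmarks. The asymptotic one is
\[
\mathcal I(\theta)=\max_j\ \lim_{\lambda\downarrow0}\ \inf_{\eta\in W_j}D_\lambda(\theta,\eta)\in[0,\infty].
\]
It involves the distribution of one observation only. If the $W_j$ are compact and the densities are $L^1$-continuous in the parameter, the increasing limit commutes with the infimum. Then $\mathcal I(\theta)$ is the classical constant $\max_j\inf_{\eta\in W_j}\mathrm{KL}(\theta,\eta)$.

The finite-sample benchmark is defined when exactly one hypothesis, say $\HH_j$, is a correct decision at $\theta$. Put
\[
N^*(\theta)=\sup_{\eta\in W_j}\ \inf\ \E[N\mid\theta],
\]
where the infimum is over all sequential tests of the simple hypothesis $\theta$ against the simple hypothesis $\eta$ with both error probabilities at most $\delta$. Every test satisfying (\ref{req}) induces such a test for each $\eta\in W_j$. It therefore has $\E[N\mid\theta]\ge N^*(\theta)$.

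\begin{theorem}\label{opt}
(I) In any model, any family of tests satisfying (\ref{req}) has
\[
\liminf_{\delta\to0}\frac{\E[N\mid\theta]}{\ln(1/\delta)}\ge\frac1{\mathcal I(\theta)}\qquad\text{for all }\theta\in\Theta .
\]

(II) Assume (A), and let each $W_j$ be a finite union of convex sets. Then the TSPRT has
\[
\lim_{\delta\to0}\frac{\E[N\mid\theta]}{\ln(1/\delta)}=\frac1{\mathcal I(\theta)}\qquad\text{for all }\theta\in\Theta .
\]
The conclusion also holds for arbitrary compact sets $W_j$ if the densities are $L^1$-continuous in the parameter. Under (B), both assertions hold for the grouped TSPRT as well.

(III) Assume (B) and $\delta\le1/8$. Let $\HH_j$ be the only correct decision at $\theta$, and let $W_j$ be a union of $k$ convex sets. Then the grouped TSPRT has
\begin{equation}\label{ratio}
N^*(\theta)\le\E[N\mid\theta]\le C\left(d+\ln k+\frac{\ln\ln(3+N^*(\theta))}{\ln(1/\delta)}\right)N^*(\theta).
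\end{equation}
\end{theorem}

Appendix \ref{appOpt} contains the proof. In (III), a single test competes at all these parameter values with a statistician who is told that the parameter is either $\theta$ or its hardest rival. The constant is the same for every model.

\subsection{Sharpness of the Bounds}

The iterated logarithm in (\ref{ratio}) is needed even for $d=1$. Farrell \cite{Farrell} proved that every test of the sign of a normal mean with error probabilities at most $\delta<1/2$ has $\limsup_{\theta\to0}\theta^2\,\E[N\mid\theta]/\ln\ln(1/|\theta|)>0$, whereas $N^*(\theta)$ is of order $\theta^{-2}$. The other two terms, and the amount of trimming, are needed as well.

\begin{theorem}\label{sharp}
Let $\delta\le1/8$.

(I) For every $d$ there is a model satisfying (A) in which, if only $d-1$ terms are deleted at each end, the statistic $\Lambda_n$ at the true parameter is almost surely infinite for every $n>2d$.

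(II) For every $d\ge2$ and $p\in(0,1]$ there are a model satisfying (B) and two convex hypotheses on which $N^*(\theta)\le1/p$, while every test satisfying (\ref{req}) has $\E[N\mid\theta]\ge d/(2p)$ at some point of these hypotheses.

(III) For $d=2$ and $16\le k\le1/\delta$ there are a model satisfying (B), a simple hypothesis $\theta$ and an alternative consisting of $k$ points such that $N^*(\theta)\le2$, while every test satisfying (\ref{req}) has $\E[N\mid\theta]\ge\frac12\log_2(k/16)$.
\end{theorem}

The constructions are in Appendix \ref{appSharp}.

\section{Unimodal Models with Several Parameters}\label{secEx}

\subsection{Location and Scale Both Unknown}

Write a location--scale density as $a\,h(ay-c)$, with $\theta=(a,c)$ and $a>0$. If $h$ is log-concave, the log-likelihood is concave and (B) holds. One-sided statements about the location $c/a$, the scale $1/a$ or any quantile define half-planes. Hence (\ref{ordered}) has $k=2$.

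This covers the normal, Laplace and shifted exponential families. After a logarithmic transformation it also covers the power law, Pareto and Weibull families. These are the six two-parameter examples of \cite{Chen}, now with neither parameter known.

\subsection{Linear Regression}

Let $X=(Z,Y)$, where $Y$ given $Z=z$ has density $a\,h(ay-c^\top z)$. The law of $Z$ is arbitrary and cancels from every ratio. Assumption (B) holds for log-concave $h$. Assumption (A) holds whenever $1/h$ is convex, because the sets $\{a\ge t/h(ay-c^\top z)\}$ are then convex for $t>0$. This includes Cauchy and all Student errors. If the scale is known, (A) holds for every unimodal $h$, even one with jumps or a pole.

\subsection{Exponential Families and Binary Responses}

Every exponential family satisfies (B) on its whole natural parameter space, and so does every generalized linear model with canonical link. Binary regression with success probability $G(\theta^\top z)$ satisfies (A) for every monotone $G$. No bound on the parameter or on the covariates is required.

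\section{Conclusion}\label{secCon}

Deleting $2d$ terms makes the generalized likelihood ratio valid in every unimodal model with $d$ parameters. Stopping on the resulting confidence sequence attains the optimal constant for hypotheses built from convex sets, with a finite-sample bound that is uniform over all such models.

Three limitations remain. Our proof uses independence, which the one-parameter risk bounds of \cite{Chen} do not need. The numerical constants have not been optimized. Finally, computing $\Lambda_n$ is in general a nonconvex problem, and we make no claim about its cost.

\appendix

\section{Proof of Theorem \ref{compare}}\label{appCompare}

Put $r=n/d>2$ and $\rho=(n+u+x^-)/d\ge r$. We begin with two deterministic lemmas. The first is standard.

\begin{lemma}\label{helly}
Let $A_1,\ldots,A_n$ be compact convex subsets of $\R^d$ with a common point, and let $z$ be the point of least Euclidean norm in their intersection. Then $z$ is also the point of least norm in $\bigcap_{j\in J}A_j$ for some set $J$ of $d$ indices.
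\end{lemma}

\begin{pf}
The convex sets $A_1,\ldots,A_n$ and $B=\{y:|y|<|z|\}$ have no common point. By Helly's theorem, some $d+1$ of them have no common point. One of these is $B$, since all the others contain $z$. Let $J$ index the other $d$. Then $z$ has least norm in $\bigcap_{j\in J}A_j$, and such a point is unique by convexity.
\end{pf}

\begin{lemma}\label{levels}
There is a set $\mathscr V\subseteq(\Z\cup\{-\infty\})^d$ with at most $(12er\rho)^d$ elements and the following property. For every $a\in[-\infty,\infty)^n$ with $T(a)\ge x+d$, there is $t\in(\Z\cup\{-\infty\})^n$ with $t_i\le ra_i$ for all $i$, such that for every set $J$ of $d$ indices:

(a) $(t_j)_{j\in J}\in\mathscr V$;

(b) some set $I$ of $n-2d$ indices, disjoint from $J$, satisfies $\sum_{i\in I}t_i\ge rx$ or $\sum_{i\in I}t_i^+\ge r(n+u)$.
\end{lemma}

\begin{pf}
Let $R=\lceil r(n+u)\rceil$ and $S=\lfloor2R+rx^-\rfloor$. From a vector in $(\Z\cup\{-\infty\})^d$, discard the infinite entries and all but the first occurrence of the maximum. Let $\mathscr V$ consist of the vectors whose retained entries have absolute values summing to at most $S$.

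Such a vector is determined by two pieces of data. The first is one of four labels for each entry: infinite, repeated maximum, retained and nonnegative, or retained and negative. The second is a list of $d$ nonnegative integers with sum at most $S$. Since $2+d\le3d<rn$, we have $S+d\le3r(n+u+x^-)=3r\rho d$. Hence
\[
|\mathscr V|\le4^d\binom{S+d}{d}\le(12er\rho)^d .
\]

Now order the indices by the size of $a_i$. Call the first $d$ of them \emph{low}, the last $d$ \emph{high}, and the others \emph{middle}. Put $v_i=\lfloor ra_i\rfloor$. The middle $v_i$ are finite, and their sum is at least $r(x+d)-n=rx$. We define $t$ on the middle indices in two cases.

\emph{Case 1: the middle $v_i^+$ sum to at most $R$.} Put $t_i=v_i$. Then the middle $t_i$ sum to at least $rx$. Since $|t_i|=2t_i^+-t_i$, their absolute values sum to at most $S$.

\emph{Case 2: the middle $v_i^+$ sum to more than $R$.} Put $t_i=-\infty$ where $v_i\le0$. For the other middle indices choose integers $0\le t_i\le v_i$ with sum $R$, which is at most $S$.

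In both cases let $M$ be the largest middle $t_i$. Put $t_i=M$ on the high indices and $t_i=-\infty$ on the low ones. Then $t_i\le ra_i$ for all $i$.

Every finite entry of $t$ smaller than $M$ is a middle entry, and $M$ is itself the value of a middle entry. This proves (a). For (b), suppose that $J$ contains $s$ middle indices. Then at least $s$ high indices lie outside $J$. Form $I$ from the middle indices by replacing those in $J$ with $s$ such high indices. The replacement decreases neither $\sum t_i$ nor $\sum t_i^+$. So the first inequality of (b) holds in Case 1, and the second in Case 2.
\end{pf}

We turn to the theorem. By monotone convergence we may take $F$ finite and nonempty. Almost surely $g_i(\eta)<\infty$ for all $i$ and all $\eta\in F$. For $s\in\Z\cup\{-\infty\}$, let $A_i(s)$ be the convex hull of $\{\eta\in F:rg_i(\eta)\ge s\}$. It is a compact convex subset of $K$. By unimodality,
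\begin{equation}\label{hull}
rg_i(z)\ge s\qquad\text{for all }z\in A_i(s).
\end{equation}

For a set $J$ of $d$ indices and $w=(w_j)_{j\in J}\in\mathscr V$, let $z_{J,w}$ be the point of least norm in $\bigcap_{j\in J}A_j(w_j)$. If this set is empty, let $z_{J,w}$ be a fixed point of $F$. The random point $z_{J,w}$ takes finitely many values in $K$. It is a function of $(g_j(\eta))_{j\in J,\eta\in F}$, so it is independent of $(g_i)_{i\notin J}$.

Let $E_{J,w}$ be the event that
\[
\sum_{i\in I}g_i(z_{J,w})\ge x\ \text{ for some set $I$ of $n-2d$ indices outside $J$,}\qquad\text{or}\qquad\sum_{i\notin J}g_i(z_{J,w})^+\ge n+u .
\]
Condition on $z_{J,w}$. Use (\ref{point}) for the first alternative. For the second, use Markov's inequality and $\E[e^{g_i(\eta)^+}]\le2$. This gives
\[
\Pr\{E_{J,w}\}\le\binom{n-d}{d}e^{-u}+2^ne^{-n-u}\le\binom nd e^{-u}.
\]

Suppose now that some $\eta\in F$ has $T(g_1(\eta),\ldots,g_n(\eta))\ge x+d$. Apply Lemma \ref{levels} with $a_i=g_i(\eta)$ to obtain $t$. All the sets $A_i(t_i)$ contain $\eta$. By Lemma \ref{helly} and (a), the point of least norm in their intersection equals $z_{J,w}$ for some $J$, with $w=(t_j)_{j\in J}\in\mathscr V$. By (\ref{hull}), $rg_i(z_{J,w})\ge t_i$ for every $i$. By (b), the event $E_{J,w}$ occurs. The probability in the theorem is therefore at most
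\[
\binom nd^2|\mathscr V|\,e^{-u}\le(er)^{2d}(12er\rho)^de^{-u}\le(12e^3\rho^4)^de^{-u}\le(4\rho)^{4d}e^{-u},
\]
because $12e^3<256$.

\section{Proof of Theorem \ref{pair}}\label{appPair}

The error probabilities are $L^1$-continuous in the density, so it is enough to treat true values in $F_0\cup F_1$. Let the true value be $\eta\in F_0$, and put $g_i(\theta)=\ln(f(X_i;\theta)/f(X_i;\eta))$ for $\theta\in K_1$. These functions are independent and unimodal, with $\E[e^{g_i(\theta)}]\le1$.

Put $x=\ln(\beta/\alpha)-d$. Fix $\theta\in K_1$ and a set $I$ of $n-2d$ indices, and apply the assumed test to $(X_i)_{i\in I}$. Splitting according to its decision and changing measure gives
\[
\Pr\Big\{\sum_{i\in I}g_i(\theta)\ge x\ \Big|\ \eta\Big\}\le\alpha+e^{-x}\beta=(1+e^d)\alpha\le4^d\alpha .
\]
Thus (\ref{point}) holds with $e^{-u}=\min(1,4^d\alpha)$. Here $u\le\ln(1/\alpha)$ and $x^-\le d+\ln(1/\beta)$, so that $n+u+x^-\le\frac32(n+\ln\frac1{\alpha\beta})$.

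If $K_0$ is rejected, then $T_n(\theta,\eta)\ge x+d$ for some $\theta\in F_1$. By Theorem \ref{compare} and the inequality $6\sqrt2<9$, this has probability at most $\kappa\alpha$.

If the true value is $\theta\in F_1$ and $K_0$ is not rejected, then $T_n(\eta,\theta)>\ln(\alpha/\beta)$ for some $\eta\in F_0$. The same argument with the roles exchanged gives the bound $\kappa\beta$.

\section{Proof of Theorem \ref{cs}}\label{appCS}

The following lemma will also be used for the sample number.

\begin{lemma}\label{wilks}
Let $n>2d$, and let $g_1,\ldots,g_n$ be independent random unimodal functions on a convex set $K\subseteq\R^d$, with $\E[e^{g_i(\eta)}]\le1$ for all $i$ and $\eta$. For every countable $F\subseteq K$ and $u\ge0$,
\[
\Pr\{T(g_1(\eta),\ldots,g_n(\eta))\ge b(n,u)\text{ for some }\eta\in F\}\le e^{-u}.
\]
\end{lemma}

\begin{pf}
Put $x=b(n,u)-d>0$ and $s=(n+u)/d>2$. By Markov's inequality, (\ref{point}) holds with right side $e^{-x}$. Since $\ln(60s)\le2.4s$ for $s\ge2$, we have $(n+x)/d\le s+4\ln(60s)\le10.6s$. Theorem \ref{compare} bounds the probability by
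\[
(42.4s)^{4d}e^{-x}=\Big(\frac{42.4\,e^{1/4}}{60}\Big)^{4d}e^{-u}\le e^{-u}.
\]
\end{pf}

Statement (I) is the case $g_i(\theta)=\ln(f(X_i;\theta)/f(X_i;\eta))$, $K=\Theta$ and $F=\Theta^\circ$. Statement (II) follows from (I), because $\sum_{n\ge3}\delta n^{-2}\le\delta$.

\section{Proof of Theorem \ref{main}}\label{appMain}

\subsection{Proof of Statement (I)}

If the true value $\theta$ is in $\Theta^\circ$, a wrong decision at time $n$ implies $\theta\notin\mathscr C_n$. So (\ref{req}) holds at $\theta$ by Theorem \ref{cs}.

Any other $\theta$ is an $L^1$ limit of points of $\Theta^\circ$ at which the same decisions are wrong. The probability of making one of these decisions by time $n$ is $L^1$-continuous in the density, and hence is at most $\delta$ at $\theta$. Now let $n\to\infty$.

\subsection{Proof of Statement (II)}

We first bound the tail of the sample number.

\begin{lemma}\label{tail}
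Let $\theta$ be $(k,\lambda,D)$-separated, and let $n>2d$ satisfy
\begin{equation}\label{enough}
(n-2d)D>b(n,L+2\ln n)+\lambda^{-1}b(n,\ln k+2\ln n).
\end{equation}
Then $\Pr\{N>n\mid\theta\}\le n^{-2}$.
\end{lemma}

\begin{pf}
Let $K_1,\ldots,K_k$ be the convex sets covering $W_j$. Suppose first that $\theta\in\Theta^\circ$, and put
\[
g_i(\eta)=\lambda\Big(\ln\frac{f(X_i;\eta)}{f(X_i;\theta)}+D\Big).
\]
On each $K_l$ these functions are unimodal, and $\E[e^{g_i(\eta)}\mid\theta]=e^{\lambda(D-D_\lambda(\theta,\eta))}\le1$.

If $N>n$, there is a point $\eta\in\mathscr C_n\cap W_j\cap\Theta^\circ$. It satisfies $T_n(\theta,\eta)\le\Lambda_n(\eta)\le b(n,L+2\ln n)$. By (\ref{enough}),
\[
T(g_1(\eta),\ldots,g_n(\eta))=\lambda\big[(n-2d)D-T_n(\theta,\eta)\big]>b(n,\ln k+2\ln n).
\]
Lemma \ref{wilks}, applied to each $K_l$, bounds the probability of this by $k\cdot(kn^2)^{-1}$.

For general $\theta$, choose $0<D'<D$ for which (\ref{enough}) still holds. Subadditivity of $t\mapsto t^{1-\lambda}$ and H\"older's inequality give
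\[
e^{-\lambda D_\lambda(\theta',\eta)}\le e^{-\lambda D_\lambda(\theta,\eta)}+\|f(\cdot;\theta')-f(\cdot;\theta)\|_1^{1-\lambda}\qquad\text{for all }\eta .
\]
So every $\theta'\in\Theta^\circ$ close enough to $\theta$ in $L^1$ is $(k,\lambda,D')$-separated, and has $\Pr\{N>n\mid\theta'\}\le n^{-2}$. Letting $\theta'$ approach $\theta$ proves the lemma.
\end{pf}

It remains to solve (\ref{enough}). Write $r=n/d>2$. We have $2\ln n\le n$ and $120r\le r^8$. We also have $\ln n\le d\ln r$, because $d\le2^{d-1}$. Therefore, for $u\ge0$,
\[
b(n,u+2\ln n)\le u+2d\ln r+4d\ln\big(120r(1+u/d)\big)\le u+4d\ln(1+u/d)+34d\ln r .
\]
Define
\[
L'=L+4d\ln\Big(1+\frac Ld\Big),\qquad a=2+\frac{L'+5\lambda^{-1}\ln k}{dD},\qquad c=\frac{68}{\lambda D},\qquad A=a+2c .
\]
Then (\ref{enough}) holds whenever $r-c\ln r>a$.

This inequality holds for all $r\ge a+2c\ln A$. Indeed, $\ln r\le\ln A+r/A-1$ and $c/A\le1/2$, so
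\[
r-c\ln r\ge r\Big(1-\frac cA\Big)-c\ln A+c\ge a-\frac{ca}{A}+c>a .
\]
Summing $\Pr\{N>n\mid\theta\}$ over $n\ge0$ and using Lemma \ref{tail}, we obtain
\begin{equation}\label{explicit}
\E[N\mid\theta]\le d(a+2c\ln A)+2=\frac{L'}{D}+\frac{5\ln k+136\,d\ln A}{\lambda D}+2d+2 .
\end{equation}

Finally, concavity of the logarithm gives $L'-L\le4\lambda^{-1}d\ln(1+\lambda L/d)$. Since $L'\le5L$,
\[
A\le136\Big(1+\frac1{\lambda D}\Big)\Big(1+\frac{\lambda L}{d}\Big)\Big(1+\frac{\ln k}{d}\Big).
\]
Substituting these two bounds into (\ref{explicit}), and using $d\ln2\le\Gamma$, gives (\ref{asn}).

\section{Proof of Theorem \ref{grouped}}\label{appGrouped}

Groups of size $2^q$ are i.i.d.\ and satisfy (A). The set $\Theta^\circ$ has the required density property for them, and their R\'enyi divergence is $2^qD_\lambda$. So Theorem \ref{main} applies to each component test. The risks of the components sum to $\delta$, which proves (\ref{req}).

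Let $q\ge0$ be the least integer with $2^q\lambda D\ge1$. Then
\[
2^q\le1+\frac2{\lambda D},\qquad\ell:=\ln\big((q+1)(q+2)\big)\le C\ln\ln\Big(3+\frac1{\lambda D}\Big).
\]
Apply (\ref{asn}) to component $q$, with $2^qD$ and $L+\ell$ in place of $D$ and $L$, and multiply by $2^q$. This gives
\[
\E[N\mid\theta]\le\frac{L+\ell}{D}+\frac{C}{\lambda D}\Big[d\ln\Big(2+\frac{\lambda(L+\ell)}{d}\Big)+\ln k+d\ln2\Big]+2^q(2d+2).
\]
The bracket is at most $2\Gamma+\lambda\ell$, and the last term is at most $2d+2+8d/(\lambda D)$. Inequality (\ref{asng}) follows.

\section{Proof of Theorem \ref{opt}}\label{appOpt}

\subsection{Proof of Statement (I)}

Write $\mathcal I=\mathcal I(\theta)$, which we may assume finite, and fix $j$. For every $\lambda$ we have $\inf_{W_j}D_\lambda(\theta,\cdot)\le\mathcal I$. So for $l\ge2$ there is $\eta_l\in W_j$ with $D_{1/l}(\theta,\eta_l)\le\mathcal I+1/l$.

Under $\theta$, the variables $Y_l=f(X_1;\eta_l)/f(X_1;\theta)$ are nonnegative with mean at most one. Along a subsequence they converge in law to some $Y\ge0$ with $\E[Y]\le1$. For fixed $\lambda\in(0,1)$ the variables $Y_l^\lambda$ are uniformly integrable. Moreover $\E[Y_l^\lambda]\ge e^{-\lambda(\mathcal I+1/l)}$ once $1/l\le\lambda$. Hence $\E[Y^\lambda]\ge e^{-\lambda\mathcal I}\ge1-\lambda\mathcal I$. As $\lambda\downarrow0$, the quantity $(Y^\lambda-1)/\lambda\le Y-1$ decreases to $\ln Y$. It follows that $\E[\ln Y]\ge-\mathcal I$.

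Let $\varepsilon>0$ and $n=\lfloor L/(\mathcal I+2\varepsilon)\rfloor$, and let $E_j$ be the event that $\HH_j$ is accepted by time $n$. Since $\Pr\{E_j\mid\eta_l\}\le\delta$, a change of measure gives
\[
\Pr\{E_j\mid\theta\}\le e^{n(\mathcal I+\varepsilon)}\delta+\Pr\Big\{\prod_{i=1}^n\frac{f(X_i;\eta_l)}{f(X_i;\theta)}\le e^{-n(\mathcal I+\varepsilon)}\ \Big|\ \theta\Big\}.
\]
Keep $\delta$ fixed and let $l\to\infty$ along the subsequence. The upper limit of the last term is at most $\Pr\{\sum_{i\le n}\ln Y^{(i)}\le-n(\mathcal I+\varepsilon)\}$, where the $Y^{(i)}$ are independent copies of $Y$.

Now let $\delta\to0$. The first term tends to zero by the choice of $n$, and the second by the law of large numbers. Summing over $j$ gives $\Pr\{N\le n\mid\theta\}\to0$. Thus $\liminf\E[N\mid\theta]/L\ge1/(\mathcal I+2\varepsilon)$ for every $\varepsilon>0$.

\subsection{Proof of Statement (II)}

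If $\mathcal I(\theta)=0$, the claim is contained in (I). Otherwise take $0<D<\mathcal I(\theta)$, and choose $j$ and $\lambda$ with $\inf_{W_j}D_\lambda(\theta,\cdot)>D$.

If $W_j$ is a union of $k$ convex sets, then $\theta$ is $(k,\lambda,D)$-separated. In the compact case, each point of $W_j$ is the center of a ball on whose intersection with $\Theta$ we have $D_\lambda(\theta,\cdot)>D$. Finitely many of these balls cover $W_j$, so $\theta$ is again separated.

In either case $k$ does not depend on $\delta$. Hence (\ref{asn}) or (\ref{asng}) gives $\limsup\E[N\mid\theta]/L\le1/D$. Let $D\uparrow\mathcal I(\theta)$ and use (I).

\subsection{Proof of Statement (III)}

The first inequality was noted before the theorem. For the second, assume $N^*=N^*(\theta)<\infty$ and take $\lambda=1/L<1/2$.

Consider any test of $\theta$ against a point $\eta\in W_j$ with error probabilities at most $\delta$. Let $n=0$, or let $n\ge1$ satisfy $n\lambda D_\lambda(\theta,\eta)\le1/8$. Let $E$ be the event that $\theta$ is accepted by time $n$, and put $p=\Pr\{E\mid\theta\}$. H\"older's inequality on $E$ and on its complement gives
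\[
e^{-1/8}\le\Big(\int f(x;\theta)^{1-\lambda}f(x;\eta)^\lambda d\mu\Big)^n\le\delta^\lambda+(1-p)^{1-\lambda}\le e^{-1}+\sqrt{1-p}.
\]
Hence $1-p\ge1/4$, and $\Pr\{N>n\mid\theta\}\ge1-p-\delta\ge1/8$. So the test has $\E[N\mid\theta]\ge(n+1)/8$ for every such $n$. We conclude that
\[
N^*\ge\frac18\qquad\text{and}\qquad\lambda D_\lambda(\theta,\eta)\ge\frac1{64N^*}\quad\text{for all }\eta\in W_j .
\]
Thus $\theta$ is $(k,\lambda,D)$-separated with $D=L/(64N^*)$. For these values $L/D=1/(\lambda D)=64N^*$ and $\Gamma\le d\ln3+\ln k$. Also $2d+2\le32dN^*$. Substitution in (\ref{asng}) gives (\ref{ratio}).

\section{Proof of Theorem \ref{sharp}}\label{appSharp}

\subsection{Proof of Statement (I)}

Let $Y=\theta^\top Z+\xi$, where $Z$ is standard normal in $\R^d$ and the independent error $\xi$ has density proportional to $|y|^{-1/2}e^{-|y|}$. Assumption (A) holds, and $\Theta^\circ$ is dense in $\R^d$.

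Almost surely some parameter fits the first $d$ observations exactly. As $\theta\in\Theta^\circ$ approaches it, $d$ terms of the log-probability ratio against the true value tend to infinity, while the others stay bounded below. One of the diverging terms survives the deletion of $d-1$ terms at each end.

\subsection{Proof of Statement (II)}

Let $Y=\theta^\top Z+\sigma\xi$, with $\xi$ standard normal and independent of $Z$. Let $Z$ be standard normal in $\R^d$ with probability $p$, and zero otherwise. Call an observation \emph{informative} if $Z\ne0$. The log-likelihood is concave. The hypotheses are $\HH_0:\theta_1\le-1$ and $\HH_1:\theta_1\ge1$.

Two points in different hypotheses are at distance at least $2$. The likelihood ratio test between them based on the first informative observation has error probabilities at most $\E[\Phi(-|\xi|/\sigma)]$, where $\Phi$ is the normal distribution function. Choose $\sigma$ so small that this is at most $\delta$. Then $N^*(\theta)\le1/p$ on both hypotheses.

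Let $\bar P_0$ and $\bar P_1$ be the laws of the data when $\theta_1=-1$ and $\theta_1=1$ respectively, and $\theta_2,\ldots,\theta_d$ are drawn independently from $N(0,s^2)$. Given all the covariates, the first $d-1$ informative responses are normal under both laws. Their means do not depend on $s$. Their common covariance is $\sigma^2I+s^2BB^\top$, where the square matrix $B$ is almost surely invertible. So the total variation distance between $\bar P_0$ and $\bar P_1$, restricted to the data before the $d$-th informative observation, tends to zero as $s\to\infty$.

Let $E_j$ be the event that $\HH_j$ is accepted before that observation. Then $\bar P_0(E_1)\le\delta$ and $\bar P_0(E_0)\le\bar P_1(E_0)+o(1)\le\delta+o(1)$. Under $\bar P_0$, the test therefore takes at least $d$ informative observations with probability at least $3/4-o(1)$. By Wald's identity, the mean of $N$ under $\bar P_0$ is at least $(3/4-o(1))d/p$. For large $s$ this exceeds $d/(2p)$, and so does $\E[N\mid\theta]$ at some point of $\HH_0$.

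\subsection{Proof of Statement (III)}

The use of random sets of extreme points follows Feldman \cite{Feldman}. A gap between the pairwise and composite rates, without unimodality, is exhibited in \cite{DS}.

Let $\Theta$ be a convex polygon with vertices $\theta,\eta_1,\ldots,\eta_k$. For $S\subseteq\{1,\ldots,k\}$, let $Q_S$ be the convex hull of $\theta$ and the points $\eta_i$ with $i\in S$. The lines through pairs of vertices divide $\Theta$ into finitely many relatively open convex cells of dimensions $0$, $1$ and $2$. Each $Q_S$ is a union of cells.

An observation is either a set $S$ or the name of a cell. Under the parameter $\eta$, the set $S$ has probability $2^{-k}$ if $\eta\in Q_S$, and zero otherwise. The remaining probability goes to the name of the cell containing $\eta$. Every likelihood is a constant times the indicator of a convex set, so (B) holds.

To test $\theta$ against $\eta_i$, accept $\theta$ on seeing a set that omits $i$, and accept $\eta_i$ on seeing the name of a cell. This test never errs, and its expected sample number under $\theta$ is $2$. So $N^*(\theta)\le2$.

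Now consider any test of $\theta$ against $\{\eta_1,\ldots,\eta_k\}$ satisfying (\ref{req}), and put $n=\lfloor\log_2(k/16)\rfloor$. Under $\theta$, the number $V$ of indices common to the first $n$ observed sets is binomial with mean $k2^{-n}\ge16$. Chebyshev's inequality gives $\Pr\{V<8\mid\theta\}\le1/4$.

The likelihood ratio of the uniform mixture of the alternatives to $\theta$ is $V/k$. So the event $E$ that $\theta$ is accepted by time $n$ satisfies $\E[\mathbf 1_EV/k\mid\theta]\le\delta$. Hence $\Pr\{E\mid\theta\}\le1/4+k\delta/8\le3/8$. It follows that $\Pr\{N>n\mid\theta\}\ge5/8-\delta\ge1/2$, and $\E[N\mid\theta]\ge(n+1)/2\ge\frac12\log_2(k/16)$.

\end{document}
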